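# The speed of rational learning: a proof by telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite set of outcomes, Sandroni and Smorodinsky (1999) proved that absolute continuity of the true measure with respect to the belief implies weak merging at the rate $t^{-1/2}$ with density one. Under local absolute continuity they also proved two converses. The rate $t^{-(1+\varepsilon)}$ implies absolute continuity, and so does the rate $t^{-(1/2+\varepsilon)}$ if one-period beliefs are uniformly bounded away from zero. This note derives all three results from one telescoping identity for the geometric mean of the two measures. The proof is self-contained and uses no likelihood ratios, logarithms or martingale theorems.

**Key words:** Rational learning, merging, absolute continuity, Hellinger distance

## 1. Introduction

Bayesian forecasts eventually become accurate when the true measure is absolutely continuous with respect to the belief (Blackwell and Dubins (1962)). This fact underlies the convergence of rational learning to Nash equilibrium (Kalai and Lehrer (1993)). Sandroni and Smorodinsky (1999) determined how fast the forecasts improve. For finitely many outcomes, and under local absolute continuity, they proved:

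1. Absolute continuity implies weak merging at the rate $t^{-1/2}$, with density one.
2. Weak merging at the rate $t^{-(1+\varepsilon)}$, for some $\varepsilon>0$, implies absolute continuity and merging.
3. If one-period beliefs are uniformly bounded away from zero, the rate $t^{-(1/2+\varepsilon)}$ suffices for the same conclusion.

Their proof cites the absolute continuity criterion of Kabanov, Liptser and Shiryaev (1977) and adds estimates for a truncated logarithm. The standard proof of the criterion needs the Lebesgue decomposition and the convergence theory of submartingales (Shiryaev (1996, section VII.6); see also Johansson, Öberg and Pollicott (2007)).

Here each history is weighted by the geometric mean of its true and believed probabilities. The total weight starts at one, and a forecast error $d$ destroys at least a fraction $d^2/2$ of the weight of the history at which it is made. So the weighted squared errors have a finite sum. Now charge each error to whichever measure gives its history the smaller probability. This produces two series, one almost surely finite under the true measure and the other under the belief. By absolute continuity, both are almost surely finite under the true measure, and result 1 follows by counting. The same accounting of lost weight gives results 2 and 3.

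The shortest earlier route to result 1 that I know is that of Vovk (1987, 2009). He normalizes the geometric mean of the one-period forecasts to build a third measure. Its likelihood ratios against the given measures are nonnegative supermartingales, and their boundedness controls the one-period errors. Hutter and Muchnik (2007, lemma 4) use this construction without martingale theory, but assume that the belief dominates a positive multiple of the true measure. Splitting the errors into two series makes the third measure, the supermartingale bound and the domination assumption unnecessary. It also treats every forecast horizon alike. For the converses, Vovk's $\chi^2$ inequality is suited to result 3, while his proof of the general criterion (2009, section 4) returns to truncated logarithms. Here one short estimate covers both converses.

Most of the ingredients are known. The geometric mean goes back to Kakutani (1948), and the bounding of cumulative prediction errors by telescoping to Solomonoff (1978). Identity (1) below is the discrete form of the decomposition that defines the Hellinger process (Jacod and Shiryaev (2003, chapter IV)). Lemma A.4 is an elementary version of a bound of Kabanov, Liptser and Shiryaev (1986). Huttegger, Walsh and Zaffora Blando (2025) also relate Hellinger sums to weak merging. The contribution of this note is the splitting argument (lemma A.3), which I have not seen used for this purpose, and the resulting short proof of all three results.

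Section 2 illustrates the method with coins. Sections 3 and 4 contain the definitions. Section 5 characterizes absolute continuity, section 6 states the main results, and section 7 applies them to games. The entire proof is in the appendix.

## 2. Motivating example

Suppose that tosses are independent under both measures. The coin is fair, but after $t$ tosses the belief gives heads probability $\frac12+x_t$, where $0\le x_t\le\frac14$. Let $G_t$ be the total weight of the histories of length $t$. Then $G_0=1$ and

$$G_t-G_{t+1}=G_t\left(1-\frac{\sqrt{1+2x_t}+\sqrt{1-2x_t}}{2}\right)\ge \frac{G_t\,x_t^2}{2}.$$

Adding over $t$ gives $\sum_t G_tx_t^2\le 2$. For general measures, the error depends on the history, but the losses of weight still telescope. Absolute continuity is needed only to remove the weights.

## 3. The basic set-up

Let $\Sigma$ be a finite set of outcomes and $\Sigma^t$ the set of histories of length $t$. The set $H=\bigcup_{t\ge0}\Sigma^t$ includes the empty history $\emptyset$. Write $hk$ for $h$ followed by $k$, and $w(t)$ for the first $t$ outcomes of a path $w\in\Sigma^\infty$. The cylinder $C(h)$ consists of the paths that begin with $h$. The cylinders generate the $\sigma$-algebra $\mathcal F$.

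The *true measure* $\mu$ and the *belief* $\tilde\mu$ are probability measures on $\mathcal F$, with expectations $E$ and $\tilde E$. Abbreviate $\mu(C(h))$ to $\mu(h)$. If $\mu(h)>0$, the posterior $\mu_h$ is the law of the continuation after $h$, so that $\mu_h(k)=\mu(hk)/\mu(h)$. The same notation applies to $\tilde\mu$.

*Absolute continuity*, written $\mu\ll\tilde\mu$, means that $\tilde\mu(A)=0$ implies $\mu(A)=0$ for all $A\in\mathcal F$. *Local absolute continuity* requires this only for cylinders. As in Sandroni and Smorodinsky (1999), **local absolute continuity is assumed throughout**. Both posteriors are then defined whenever $\mu(h)>0$.

## 4. Notions of convergence

For $l\ge1$, the forecast errors after $h$ are

$$d_l(h)=\frac12\sum_{k\in\Sigma^l}|\mu_h(k)-\tilde\mu_h(k)|,\qquad d_\infty(h)=\sup_{A\in\mathcal F}|\mu_h(A)-\tilde\mu_h(A)|.$$

Both are set to zero if $\mu(h)=0$. Thus $d_l(h)$ is the largest error on an event determined by the next $l$ outcomes. Every event can be approximated in $(\mu_h+\tilde\mu_h)$-measure by finite unions of cylinders, so $d_\infty(h)=\sup_l d_l(h)$.

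The measures *merge* if $d_\infty(w(t))\to0$, $\mu$-a.s.

**Definition 1.** *The measures weakly merge at the rate $t^{-v}$ if, for each finite $l$, $t^vd_l(w(t))\to0$, $\mu$-a.s.*

**Definition 2.** *They weakly merge at the rate $t^{-v}$ with density one if, for each finite $l$, $\mu$-a.s.,*

$$\frac1n\,\#\{t\le n: t^vd_l(w(t))>\delta\}\longrightarrow0\quad\text{for every }\delta>0.$$

## 5. A characterization of absolute continuity

The squared Hellinger distance between the $l$-period forecasts is

$$c_l(h)=\frac12\sum_{k\in\Sigma^l}\Big(\sqrt{\mu_h(k)}-\sqrt{\tilde\mu_h(k)}\Big)^2=1-\sum_{k\in\Sigma^l}\sqrt{\mu_h(k)\tilde\mu_h(k)}.$$

It too is set to zero if $\mu(h)=0$.

**Proposition 1.** *Under local absolute continuity, the following are equivalent:*

*(a) $\mu\ll\tilde\mu$.*

*(b) For every $l$, $\sum_t c_l(w(t))<\infty$, $\mu$-a.s.*

*(c) $\sum_t c_1(w(t))<\infty$, $\mu$-a.s.*

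*(d) The measures merge.*

*Proof:* See the appendix.

The equivalence of (a) and (c) is the criterion of Kabanov, Liptser and Shiryaev (1977). The equivalence of (a) and (d) is due to Blackwell and Dubins (1962) and Kalai and Lehrer (1994). The proof uses none of these theorems.

## 6. Main results

The next three propositions and the corollary are those of Sandroni and Smorodinsky (1999), with their numbering. Proofs are in the appendix.

**Proposition 2.** *If $\mu\ll\tilde\mu$, the measures weakly merge at the rate $t^{-1/2}$ with density one.*

**Corollary 1.** *Under local absolute continuity, merging implies the same conclusion.*

**Proposition 3.** *Under local absolute continuity, if the measures weakly merge at the rate $t^{-(1+\varepsilon)}$ for some $\varepsilon>0$, then $\mu\ll\tilde\mu$ and the measures merge.*

**Definition 3.** *One-period beliefs are uniformly bounded away from zero if there is $\gamma>0$ such that $\tilde\mu_h(a)\ge\gamma$ for all $a\in\Sigma$ and all $h$ with $\tilde\mu(h)>0$.*

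**Proposition 4.** *If one-period beliefs are uniformly bounded away from zero and the measures weakly merge at the rate $t^{-(1/2+\varepsilon)}$ for some $\varepsilon>0$, then $\mu\ll\tilde\mu$ and the measures merge.*

Sandroni and Smorodinsky also showed that these results are tight. Proposition 1 makes it easy to check the following variants of their examples. For the coins of section 2,

$$x_t=d_1(w(t))\le d_l(w(t))\le x_t+\dots+x_{t+l-1},$$

and lemma A.1 gives $x_t^2/2\le c_1(w(t))\le8x_t^2$. Hence $\mu\ll\tilde\mu$ exactly when $\sum_t x_t^2<\infty$. The formulas below apply for large $t$, with $x_t=0$ before.

*Example 1. Proposition 2 needs the words "with density one".* Take $x_t=t^{-1/2}$ at perfect squares and $x_t=0$ elsewhere. Then $\mu\ll\tilde\mu$, but $\sqrt t\,d_1=1$ infinitely often.

*Example 2. The exponent in proposition 2 cannot be raised.* Take $x_t=1/(\sqrt t\log t)$. Then $\mu\ll\tilde\mu$, but $t^vd_1\to\infty$ for every $v>1/2$.

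*Example 3. Proposition 3 fails for $\varepsilon=0$.* In this example only, let the true coin always show heads, and let the belief give tails probability $y_t=1/(t\log t)$. The rate $t^{-1}$ holds, but $c_1=1-\sqrt{1-y_t}\ge y_t/2$ is not summable.

*Example 4. Proposition 4 fails for $\varepsilon=0$.* Take $x_t=1/\sqrt{t\log t}$. The rate $t^{-1/2}$ holds, but $\sum_t x_t^2=\infty$.

*Example 5. Density one does not suffice in propositions 3 and 4.* Take $x_t=1/4$ at perfect squares and $x_t=0$ elsewhere. Each $d_l$ vanishes outside a set of periods of density zero, but $\sum_t x_t^2=\infty$.

## 7. An application to rational learning in repeated games

Let $\Sigma$ be the set of action profiles of a finite game, repeated with perfect monitoring. Propositions 2–4 apply with $\mu$ the law of play and $\tilde\mu$ the law that a given player expects.

The proof also covers payoff forecasts, although these involve the entire future. Suppose that the player has stage payoffs in $[0,1]$ and discount factor $\beta\in(0,1)$. Let $e(h)$ be the absolute difference between the expected normalized discounted payoffs under $\mu_h$ and $\tilde\mu_h$, with $e(h)=0$ if $\mu(h)=0$. Then $e\le(1-\beta)\sum_{l\ge1}\beta^{l-1}d_l$. By convexity and lemmas A.1 and A.2,

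$$\sum_{h\in H}\sqrt{\mu(h)\tilde\mu(h)}\;e(h)^2\le(1-\beta)\sum_{l\ge1}2l\beta^{l-1}=\frac2{1-\beta}.$$

If $\mu\ll\tilde\mu$, lemma A.3 and the count in the proof of proposition 2 show that, $\mu$-a.s., $\sqrt t\,e(w(t))\to0$ with density one.

## 8. Appendix

Define the weight $g(h)=\sqrt{\mu(h)\tilde\mu(h)}$. Multiplying the definition of $c_l(h)$ by $g(h)$ gives

$$g(h)\,c_l(h)=g(h)-\sum_{k\in\Sigma^l}g(hk).\tag{1}$$

This also holds if $\mu(h)=0$, since every term then vanishes. The first lemma collects standard inequalities.

**Lemma A.1.** *$d_l^2\le2c_l$ and $c_1\le d_1$. Under definition 3, also $c_1\le2d_1^2/\gamma$.*

*Proof:* Write $p=\mu_h(k)$ and $q=\tilde\mu_h(k)$, so that $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$. Since $\sum_k(\sqrt p+\sqrt q)^2\le4$, Cauchy–Schwarz gives $(2d_l)^2\le 8c_l$. The second claim follows from $(\sqrt p-\sqrt q)^2\le|p-q|$. If every $q\ge\gamma$, then $2c_1\le\sum_k(p-q)^2/\gamma\le(2d_1)^2/\gamma$. ∎

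**Lemma A.2.** *$\sum_{h\in H}g(h)c_l(h)\le l$.*

*Proof:* The total $G_t=\sum_{h\in\Sigma^t}g(h)$ lies in $[0,1]$, because $g\le(\mu+\tilde\mu)/2$. By (1), the sum in question is

$$\sum_{t\ge0}(G_t-G_{t+l})\le G_0+\dots+G_{l-1}\le l.\qquad∎$$

**Lemma A.3.** *Let $\mu\ll\tilde\mu$, and let $\phi:H\to[0,\infty)$ satisfy $\sum_hg(h)\phi(h)<\infty$. Then $\sum_t\phi(w(t))<\infty$, $\mu$-a.s.*

*Proof:* Write $\sum_t\phi(w(t))=X+Y$, where $X$ collects the terms with $\mu(w(t))\le\tilde\mu(w(t))$ and $Y$ collects the others. Then

$$EX+\tilde EY=\sum_h\min\{\mu(h),\tilde\mu(h)\}\,\phi(h)\le\sum_hg(h)\phi(h)<\infty.$$

So $X$ is finite $\mu$-a.s. Also, $Y$ is finite $\tilde\mu$-a.s., and therefore $\mu$-a.s. ∎

The last lemma is not needed for proposition 2. Let $S_t(w)=\sum_{s\ge t}c_1(w(s))$.

**Lemma A.4.** *If $h\in\Sigma^t$, $\mu(h)>0$ and $\delta>0$, then*

$$\tfrac12d_\infty(h)^2\le\delta+\sqrt{\mu(S_t>\delta\mid C(h))}.$$

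*Proof:* After replacing $\mu,\tilde\mu$ with $\mu_h,\tilde\mu_h$, we may assume that $h=\emptyset$ and $t=0$. For any history $b$, summing the one-period case of (1) over extensions of $b$ gives

$$\sum_{j<l}\sum_{k\in\Sigma^j}g(bk)c_1(bk)=g(b)c_l(b)\le g(b).\tag{2}$$

Take $b=\emptyset$, apply lemma A.1 and let $l\to\infty$. This yields

$$\tfrac12d_\infty(\emptyset)^2\le\sum_{k\in H}g(k)c_1(k).$$

Call a history *early* if the sum of $c_1$ over its initial segments, including itself, is at most $\delta$. Along any path, the values of $c_1$ at early histories add up to at most $\delta$. Integrate this bound against $(\mu+\tilde\mu)/2$. Since $g\le(\mu+\tilde\mu)/2$, the early histories contribute at most $\delta$ to $\sum_k g(k)c_1(k)$.

Every other history has a shortest initial segment $b$ that is not early. The cylinders of these segments partition the event $\{S_0>\delta\}$. By (2) and Cauchy–Schwarz, the other histories contribute at most

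$$\sum_bg(b)\le\Big(\sum_b\mu(b)\Big)^{1/2}\Big(\sum_b\tilde\mu(b)\Big)^{1/2}\le\sqrt{\mu(S_0>\delta)}.\qquad∎$$

*Proof of Proposition 1:* Lemmas A.2 and A.3 show that (a) implies (b), and (c) is a case of (b).

Assume (c), and fix $\delta>0$ and $n$. Partition the event

$$B_n=\{w:\ d_\infty(w(t))^2>4\delta\text{ for some }t\ge n\}$$

into cylinders $C(h)$ according to the first such $t$. Since $S_n\ge S_t$, lemma A.4 gives $\mu(S_n>\delta\mid C(h))>\delta^2$ for each of these cylinders. Multiplying by $\mu(h)$ and summing,

$$\delta^2\mu(B_n)\le\mu(S_n>\delta).$$

By (c), the right side tends to zero as $n\to\infty$. So $\limsup_t d_\infty(w(t))^2\le4\delta$, $\mu$-a.s. As $\delta$ is arbitrary, (d) holds.

Assume (d), and let $\tilde\mu(A)=0$. If $\mu(h)>0$, then $\tilde\mu(h)>0$ and $\tilde\mu(A\mid C(h))=0$, so $\mu(A\mid C(h))\le d_\infty(h)$. Averaging over $h\in\Sigma^t$ gives $\mu(A)\le E\,d_\infty(w(t))$, which tends to zero by bounded convergence. This proves (a). ∎

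*Proof of Proposition 2 and Corollary 1:* If $\mu\ll\tilde\mu$, lemmas A.1–A.3 give $\sum_td_l(w(t))^2<\infty$, $\mu$-a.s. Fix such a path. Any $t\le n$ with $\sqrt t\,d_l(w(t))>\delta$ satisfies $d_l(w(t))^2>\delta^2/n$. So, for every $m$,

$$\frac1n\,\#\{t\le n:\sqrt t\,d_l(w(t))>\delta\}\le\frac mn+\frac1{\delta^2}\sum_{t\ge m}d_l(w(t))^2.$$

Letting $n\to\infty$ and then $m\to\infty$ proves the proposition. The corollary follows because (d) implies (a) in proposition 1. ∎

*Proof of Proposition 3:* By lemma A.1, $\mu$-a.s., $c_1(w(t))\le d_1(w(t))=o(t^{-1-\varepsilon})$. So condition (c) of proposition 1 holds, and with it (a) and (d). ∎

*Proof of Proposition 4:* By lemma A.1, $\mu$-a.s., $c_1(w(t))\le2d_1(w(t))^2/\gamma=o(t^{-1-2\varepsilon})$. Again (c) holds, and with it (a) and (d). ∎
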